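# How Much Sum Rate Do Fully Connected Networks Lose? A Square-Root Law for Power Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks (GNNs) outperform multi-layer perceptrons (MLPs) in large wireless networks, and earlier analyses attribute this to polynomial gaps in convergence and generalization. We prove that for sum-rate power control the convergence gap is superpolynomial. Consider an $n$-user interference channel with unit direct gains and Rayleigh cross links. Its optimal sum rate is of order $k_n=\log n/\log\log n$, and a GNN in the kernel regime reaches this order after $O(k_n)$ single-sample gradient steps. After $t$ steps, an MLP in the kernel regime has sum rate $O(\sqrt{k_n}+\log t/\log n)$. Polynomial training time therefore yields only the square root of the optimum, and a constant fraction requires $n^{\Omega(\log n/\log\log n)}$ steps. The bound holds at every depth, with unlimited data, and for supervised and unsupervised losses. The square root is attained by an MLP of polynomial kernel norm. The proof rests on a new limit for thresholded low-degree functions that assumes no normalization, margin or stability.

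**Index Terms:** Power control, graph neural networks, neural tangent kernel, polynomial threshold functions.

## I. Introduction

MLPs learn good power control policies for a few users [1], but GNNs scale much better [2]. Shen, Zhang and Letaief [3] asked how large this advantage is, and whether more data can remove it. Using the neural tangent kernel (NTK) [4], they reported factors of $O(n\log n)$ in convergence and $O(n)$ in generalization. These factors compare upper bounds for the regression of power sums. A later study [5] derives polynomial gaps in a PAC framework. What a system designer needs is a limit on the sum rate that a trained MLP can deliver.

Lower bounds for fully connected networks are known for specified target functions [6]–[8]. They do not give such a limit, because power control has no specified target. Each channel admits many good allocations, and a network that cannot imitate one solver may discover another. One has to rule out all good policies at once.

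The closest results of that kind concern low-degree polynomials for random optimization [9]. For independent sets in dense random graphs, they give hardness above the size found by the greedy algorithm [10], [11], and a conjecture recorded in [12] extends this below the greedy size. This theory works with polynomials whose squared norm is comparable to the size of the solution, and with a rounding rule that preserves stability. The logits of a power control network satisfy neither condition. They can be polynomially large, and the sigmoid that follows them can act as a sharp threshold.

In this paper we bound the sum rate of every policy that applies monotone activations to low-degree logits, with no condition on the coefficients (Theorem 2). The method is to restrict the policy to a random family of channels. The family is rich enough to detect very rare events, yet each output has a short description on it. We deduce that each user can exploit only a short, fixed list of interferers. This gives a square-root law for MLPs in the NTK regime (Theorem 3), and a bound for two-layer networks outside that regime (Theorem 4). A GNN escapes the law (Theorem 5). To our knowledge, this is the first superpolynomial separation of the two architectures measured in achieved sum rate.

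Several ingredients have precedents. Counting restrictions of a function goes back to Nechiporuk [13]. Random subspaces and subcubes were shown to be good samplers through hypercontractivity in [14], [15]. The low-degree behavior of high-dimensional kernels is known from [16].

## II. Preliminaries

Logarithms are natural and $n$ is sufficiently large. The positive constants $c,C$ do not depend on $n$, but may depend on the noise power. Throughout,
$$k_n=\frac{\log n}{\log\log n}.$$

### A. Power Control in the Interference Channel

There are $n$ users and $N=n(n-1)$ cross links. Link $e=(i,j)$ goes from transmitter $j$ to receiver $i$. The coefficients $h_e\sim\mathcal{CN}(0,1)$ are independent, and $g_e=|h_e|^2$. Direct gains equal one, and the noise power $\sigma^2>0$ is fixed. For $p\in[0,1]^n$, the sum rate is
$$R(p)=\sum_i\log\Big(1+\frac{p_i}{\sigma^2+I_i}\Big),\qquad I_i=\sum_{j\ne i}g_{ij}p_j .$$
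We will use the bound
$$R(p)\le \max(1,\sigma^{-2})\,\Gamma(p),\qquad \Gamma(p)=\sum_i\frac{p_i}{1+I_i}. \tag{1}$$

Fixing the direct gains isolates interference management. If the direct links also fade, selecting the strongest of them is already optimal to first order [17].

A *policy* is a measurable map from the channel to $p$. A real function of the channel has *order $d$* if it is a sum of functions that each depend on at most $d$ coefficients $h_e$. A *policy has order $d$* if $p_i=\psi_i(f_i)$, where each logit $f_i$ has order $d$ and each $\psi_i:\mathbb R\to[0,1]$ is nondecreasing. Hard thresholds are allowed. Every policy has order $N$.

### B. Standard Tools

**(T1)** Let $a$ have independent Bernoulli($\lambda$) entries, with $\lambda\le1/2$. Form $\tilde a$ by keeping each entry with probability $\rho$ and resampling it otherwise. If $0\le\varphi\le1$ has mean $\mu>0$, then
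$$\mathbb E[\varphi(a)\varphi(\tilde a)]\le\mu^{2-2\rho/\lambda}.$$
For $u=\rho/\lambda<1$, the General Hypercontractivity Theorem [18, Ch. 10] bounds the left side by $\|\varphi\|_{1+u}^2\le\mu^{2/(1+u)}$. For $u\ge1$ the claim is trivial.

**(T2)** As $f$ ranges over a $V$-dimensional space of functions on $m$ points, there are at most $(m+1)^V$ sets $\{f>0\}$. This is the Sauer–Shelah lemma for a class of VC dimension at most $V$.

**(T3)** Independent centered variables satisfy $\|\sum Z_j\|_q\le C\sqrt q\,(\sum\|Z_j\|_q^2)^{1/2}$ for $q\ge2$ (Marcinkiewicz–Zygmund).

## III. Main Results

### A. Neural Tangent Kernel

The input is $x=(\phi(h_e))_e$, where the feature vector $\phi$ is almost surely nonzero and
$$\mathbb E\phi=0,\qquad\mathbb E\|\phi\|^2=1,\qquad(\mathbb E\|\phi\|^q)^{1/q}\le q\log n\quad(q\ge2). \tag{2}$$
After standardization, this covers complex coefficients, magnitudes, gains, decibel values and the channel bits given to our GNN. As usual in NTK analysis, the MLP reads $\bar x=x/\|x\|$.

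An infinitely wide MLP with Gaussian initialization has the same scalar tangent kernel at each output [4]. By Schoenberg's theorem [19], after scaling it has the form
$$\mathcal K(x,x')=\sum_{m\ge0}\kappa_m\langle\bar x,\bar x'\rangle^m,\qquad \kappa_m\ge0,\quad\sum_m\kappa_m\le1. \tag{3}$$
We allow any kernel of this form, so the depth and hidden activations may depend on $n$. Let $\mathcal H$ be its reproducing kernel Hilbert space.

The powers are $p_i=\psi(f_i)$, where $\psi:\mathbb R\to[0,1]$ is nondecreasing and $n$-Lipschitz. The sigmoid is an example. The logits start at zero, as in [3], and a training step is
$$f_i\leftarrow f_i-\eta\,\operatorname{avg}_{x\in\text{batch}}\Big[\frac{\partial\ell}{\partial f_i}\,\mathcal K(x,\cdot)\Big]. \tag{4}$$
Batches may be reused, or may be the whole population. We assume only that each step satisfies $\mathbb E\operatorname{avg}|\eta\,\partial\ell/\partial f_i|\le n^{O(1)}$.

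This holds with polynomial step sizes for the negative sum rate, since $|\partial R/\partial p_i|\le\sigma^{-2}(1+\sum_jg_{ji})$. It also holds for squared error on the powers and for sigmoid cross-entropy, with labels from any solver. Convexity is not needed.

### B. Overview of Theoretical Results

**Theorem 1.** (Informal) *The optimal expected sum rate is $\Theta(k_n)$, and a GNN in the kernel regime reaches this order with $O(k_n)$ steps and samples. Every MLP in the NTK regime has expected sum rate $O(\sqrt{k_n})$ after polynomially many steps, whatever the amount of data. It needs $n^{\Omega(k_n)}$ steps to reach any fixed fraction of the optimum.*

*Proof.* Theorem 2 bounds the optimum from above. Theorem 5 gives the GNN, and hence the matching lower bound on the optimum. Theorem 3 gives both claims about MLPs. ∎

## IV. Detailed Analysis

### A. The Sum Rate of Low-Order Policies

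**Theorem 2.** (Square-root law) *Every policy of order $d$ satisfies*
$$\mathbb E R\le C\min\{k_n,\ \sqrt{k_n}+d\}.$$

We first treat binary decisions on a binary channel. Set
$$\varepsilon=(\log n)^{-1/4},\quad \lambda=1-e^{-\varepsilon},\quad \delta=e^{-2\log^2n},\quad r=\lceil4\lambda^{-1}\log^2n\rceil\le\log^3n .$$
Call link $e$ *weak* if $g_e\le\varepsilon$, and *strong* otherwise. The indicators $a_e$ of the weak links are independent Bernoulli($\lambda$) variables.

A *probe* is a map $X:[r]^r\to\{0,1\}^N$ of the form
$$X(\theta)_e=z_{e,\theta_{\beta(e)}},$$
where $\beta(e)\in[r]$ and $z_{e,1},\dots,z_{e,r}\in\{0,1\}$. In a *random probe*, the $\beta(e)$ are uniform, the $z_{e,u}$ are Bernoulli($\lambda$), and all are independent. Then $X(\theta)$ has the law of $a$ for each $\theta$.

A Boolean function $F$ has *complexity at most $H$* if there are at most $e^H$ distinct functions $F\circ X$ as $X$ ranges over all probes. We always take $H\ge1$.

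Let $Y=Y(a)$ be a vector of Boolean functions, let $a'$ be an independent copy of $a$, and put $\Lambda=2\cdot10^4$. We say that $Y$ *exposes* a nonempty set $J$ of links if some test $\Phi$ with values in $[0,1]$ satisfies
$$\mathbb E\,\Phi(Y,a_J)>\Lambda\,\mathbb E\,\Phi(Y,a'_J)+\delta. \tag{5}$$
The comparison is multiplicative because a given pair of users may be scheduled together only rarely.

**Lemma 1.** (Few sets are exposed) *If $Y$ consists of $m$ functions of complexity at most $H$, then any family of pairwise disjoint exposed sets has at most $96mH$ members.*

*Proof.* Let $J_1,\dots,J_M$ be such a family, with tests $\Phi_l$. Write $\mu_l$ and $\nu_l$ for the two expectations in (5), so that $\mu_l>\Lambda\nu_l+\delta$. For a function $y:[r]^r\to\{0,1\}^m$, a random probe $X$ and uniform $\theta$, define
$$A_l(y,X)=\mathbb E_\theta\,\Phi_l(y(\theta),X(\theta)_{J_l}),\qquad B_l(y)=\mathbb E_{\theta,a'}\Phi_l(y(\theta),a'_{J_l}).$$
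Let $Z(y,X)$ count the indices $l$ with $A_l(y,X)>192B_l(y)$.

First fix $y$. The variables $A_l(y,X)$ are independent, because the sets $J_l$ are disjoint. Their means are $B_l(y)$. By Markov's inequality,
$$\mathbb E_X e^{Z(y,X)}\le\big(1+(e-1)/192\big)^M\le e^{M/96}.$$
The function $Y\circ X$ has at most $e^{mH}$ possible values. Summing over them and applying Jensen's inequality gives
$$\mathbb E\,Z(Y\circ X,X)\le mH+M/96. \tag{6}$$

Next we bound this expectation from below. Put $\varphi_l(a)=\Phi_l(Y(a),a_{J_l})$. Then
$$A_l:=A_l(Y\circ X,X)=\mathbb E_\theta\,\varphi_l(X(\theta))$$
has mean $\mu_l$. Suppose $\theta$ and $\theta'$ agree in $\rho r$ positions. The pair $(X(\theta),X(\theta'))$ then has the law of $(a,\tilde a)$ in (T1). For independent uniform $\theta,\theta'$, the number $\rho r$ is Binomial$(r,1/r)$. Since $\mu_l>\delta$ and $r\ge2\lambda^{-1}\log(1/\delta)$,
$$\mathbb EA_l^2\le\mu_l^2\,\mathbb Ee^{\rho r}\le e^{e-1}\mu_l^2<6\mu_l^2 .$$
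The Paley–Zygmund inequality gives $A_l\ge\mu_l/2$ with probability at least $1/24$.

Also, $B_l(Y\circ X)$ has mean $\nu_l$, so it exceeds $48\nu_l$ with probability at most $1/48$. Hence, with probability at least $1/48$,
$$A_l>10^4\nu_l\ge192B_l(Y\circ X).$$
The left side of (6) is thus at least $M/48$, which gives $M\le96mH$. ∎

**Lemma 2.** (From complexity to rate) *Let $S=\{i:F_i(a)=1\}$, where each $F_i$ has complexity at most $H$. Let $b_i$ count the $j\in S\setminus\{i\}$ for which $(i,j)$ is strong. Then*
$$\mathbb E\sum_{i\in S}\frac1{1+\varepsilon b_i}\le C\Big(\sqrt{k_n}+\frac{\log\min(H,n)}{\log\log n}\Big). \tag{7}$$

*Proof.* Set
$$s=\lfloor\log n\rfloor,\quad\Delta=\min(n,96Hs),\quad k=\sqrt{k_n}+\frac{\log\Delta}{\log\log n},\quad\gamma=4\lambda\le(\log n)^{-1/5}.$$
It suffices to bound the expectation by $Ck$. Note that at least half of $m$ given links are weak with probability at most $2^m\lambda^{m/2}=\gamma^{m/2}$.

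*Step 1: short lists.* We order the users one at a time. Let $U$ be the set not yet ordered, and let $Y=(F_j)_{j\in U}$. Choose a maximal family of disjoint exposed sets of size at most $s$, and let $W$ be its union. Lemma 1 gives $|W|\le96|U|Hs$. So some $i\in U$ is the receiver of at most $96Hs$ links of $W$. Place $i$ next in the order, and set
$$L_i=\{j\in U\setminus\{i\}:(i,j)\in W\}.$$

Relabel the users in this order. The lists are deterministic and $|L_i|\le\Delta$. By maximality, they have the following property:

(P) The vector $(F_j)_{j\ge i}$ exposes no set of at most $s$ links $(i,j)$ with $j>i$ and $j\notin L_i$.

*Step 2: links outside the lists.* Define
$$O_i=\{(i,j):j\in S,\ j>i,\ j\notin L_i\},\qquad M_i=|O_i|.$$
Call $i$ *lucky* if $i\in S$, $M_i\ge40k$, and at least half of the links in $O_i$ are weak. Let $\mathcal E_1$ be the event that no user is lucky.

Put $s_i=\min(\lfloor M_i/4\rfloor,s)$. If $i$ is lucky, at least a fraction $4^{-s_i}$ of the $s_i$-subsets of $O_i$ are entirely weak. Therefore $\mathbf 1\{i\text{ lucky}\}\le\sum_J\Phi_J$, where $J$ ranges over the sets in (P) and
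$$\Phi_J=\mathbf 1\{i\in S,\ M_i\ge40k,\ J\subseteq O_i,\ |J|=s_i\}\;4^{s_i}\binom{M_i}{s_i}^{-1}\prod_{e\in J}a_e .$$
Each $\Phi_J$ is a function of $(F_j)_{j\ge i}$ and $a_J$. It lies in $[0,1]$, because $\binom{M_i}{s_i}\ge(M_i/s_i)^{s_i}\ge4^{s_i}$ whenever the indicator is one. There are at most $n^s$ sets $J$, so (P) gives
$$\Pr(i\text{ lucky})\le\Lambda\,\mathbb E\big[\mathbf 1\{i\in S,\ M_i\ge40k\}\,\gamma^{s_i}\big]+n^s\delta .$$

For $i\in S$, the numbers $|\{j\in S:j>i\}|$ are distinct, and each lies in $[M_i,M_i+\Delta]$. So at most $\Delta+1$ members of $S$ share any one value of $M_i$. Summing over $i$,
$$\Pr(\mathcal E_1^c)\le\Lambda(\Delta+1)\sum_{M\ge40k}\gamma^{\lfloor M/4\rfloor}+\Lambda n\gamma^s+n^{s+1}\delta\le\frac1{\log n}.$$
The last step uses that the series is at most $8\gamma^{10k-1}\le8\Delta^{-1}(\log n)^{-\sqrt{k_n}}$.

*Step 3: links inside the lists.* Let $\mathcal E_2$ be the event that no list contains a set of $u\ge80k$ users among whom at least half of the $u(u-1)$ links are weak. For each such $u\le n$, the union bound gives failure probability at most
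$$n\Delta^u\gamma^{u(u-1)/2}\le n\exp\big(-u^2\log\log n/40\big)\le n^{-2}.$$
Hence $\Pr(\mathcal E_2^c)\le1/n$.

Sort the numbers $b_i$, $i\in S$, as $b_{(1)}\le b_{(2)}\le\cdots$. We claim that on $\mathcal E_1\cap\mathcal E_2$,
$$b_{(K)}>K/8\qquad\text{for }160k\le K\le|S|. \tag{8}$$
Otherwise some $K$-set $Q\subseteq S$ has $b_j\le K/8$ for all $j\in Q$. Let $i=\min Q$. If $M_i\ge K/4$, then $i$ is lucky. So $M_i<K/4$, and $Q\cap L_i$ has size $u\ge3K/4-1\ge K/2+1$. This set contains at most $uK/8\le u(u-1)/4$ strong links, contradicting $\mathcal E_2$.

*Step 4: large schedules.* Let $\mathcal E_3$ be the event that, for all $s$-sets $A,B$ of users, $A\times B$ contains at least $s^2/4$ strong links. Then
$$\Pr(\mathcal E_3^c)\le n^{2s}\gamma^{s(s-1)/2}\le n^{-2}.$$
On $\mathcal E_3$,
$$b_{(K)}\ge|S|/4\qquad\text{for }s\le K\le|S|. \tag{9}$$
Indeed, suppose $A$ consists of $s$ members of $S$ with $b_i<|S|/4$. For a uniform $s$-subset $B$ of $S$, the expected number of strong links in $A\times B$ is below $s^2/4$, which is impossible.

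When all three events hold, (8) and (9) bound the sum in (7) by
$$160k+\sum_{K<s}\frac8{\varepsilon K}+\frac4\varepsilon\le Ck.$$
On $\mathcal E_3$ alone, the sum is at most $s+4/\varepsilon\le2\log n$. It is always at most $n$. The failure events therefore add $O(1)$ to its expectation. ∎

*Proof of Theorem 2.* Draw independent uniform variables $u_i\in(0,1)$, and let $S=\{i:p_i\ge u_i\}$. Given the channel, the event $i\in S$ is independent of the interference at receiver $i$. By Jensen's inequality,
$$\Gamma(p)\le\mathbb E_u\Gamma(\mathbf 1_S)\le\mathbb E_u\sum_{i\in S}\frac1{1+\varepsilon b_i}. \tag{10}$$

Generate each $h_e$ as follows. Draw one value from its law given that the link is weak, and one from its law given that it is strong. Let the independent bit $a_e$ choose between them. Condition on all these values and on the $u_i$.

Each $f_i$ is now a polynomial of degree at most $d$ in $a$. Since $\psi_i$ is monotone and the cube is finite, $\{i\in S\}=\{f_i>\tau_i\}$ for some real $\tau_i$.

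For every probe, $X(\theta)_e$ is a linear combination of the $r^2$ functions $\mathbf 1\{\theta_v=w\}$, $v,w\in[r]$. So $(f_i-\tau_i)\circ X$ lies in a fixed space of dimension at most $(r^2+1)^d$. By (T2), applied on $r^r$ points, the decision of each user has complexity at most
$$H=r^2(r^2+1)^d .$$
Thus $\log H\le C(d+1)\log\log n$. Apply Lemma 2, remove the conditioning, and use (10) and (1). ∎

**Impact of activation functions.** An MLP on input $x$ with $L$ hidden layers of quadratic units has logits of order $2^L$. At any fixed depth it obeys the square-root law for every width and every choice of weights. No training method can remove this loss.

### B. Convergence of MLPs

**Theorem 3.** (MLPs need superpolynomial time) *If $\max_i\|f_i\|_{\mathcal H}\le B$, then the policy $p_i=\psi(f_i)$ satisfies*
$$\mathbb ER\le C\Big(\sqrt{k_n}+\frac{\log(2+B)}{\log n}\Big).$$
*After $t\ge1$ steps of (4), the last iterate and the averaged iterate both satisfy $\mathbb ER\le C(\sqrt{k_n}+\log t/\log n)$.*

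**Lemma 3.** *If $\|f\|_{\mathcal H}\le1$ and $D$ is an integer with $1\le D\le\log n$, then $f$ is within $n^{-D/4}$ in $L^2$ of a function of order $2D$.*

*Proof.* Write $f=\sum_m\sqrt{\kappa_m}\langle w_m,\bar x^{\otimes m}\rangle$ with $\sum_m\|w_m\|^2\le1$. Put $\zeta=\|x\|^2/N-1$. By (2) and (T3), for $2\le q\le4\log n$ and every unit vector $v$,
$$\|\zeta\|_q\le\xi,\qquad N^{-1/2}\|\langle x,v\rangle\|_q\le\xi,\qquad\text{where }\xi=(\log n)^C/n.$$

Consider first the terms with $m>D$. Let $x'$ be an independent input and $\varrho=\langle\bar x,\bar x'\rangle$. Separating the cases $\zeta\ge-1/2$ and $\zeta<-1/2$ gives
$$|\varrho|\le2N^{-1/2}|\langle x,\bar x'\rangle|+2|\zeta|.$$
Hence $\|\varrho\|_{2D}\le4\xi$. The squared $L^2$ norm of this part of $f$ is at most the operator norm of the kernel $\sum_{m>D}\kappa_m\varrho^m$. That is at most its Hilbert–Schmidt norm, and so at most $(4\xi)^D$.

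For $m\le D$, let $T_m$ be the Taylor polynomial of degree $D-1$ of $(1+\zeta)^{-m/2}$ at zero. By Cauchy's estimate, its $j$-th coefficient has modulus at most $2^{m/2+j}$. Treating $|\zeta|\le1/4$ and $|\zeta|>1/4$ separately gives
$$|1-(1+\zeta)^{m/2}T_m(\zeta)|\le C^D(|\zeta|^D+|\zeta|^{2D}).$$
The function
$$\sum_{m\le D}\sqrt{\kappa_m}\,N^{-m/2}\langle w_m,x^{\otimes m}\rangle\,T_m(\zeta)$$
has order $2D$, because $\zeta$ has order one. Since $\sum_m\sqrt{\kappa_m}\|w_m\|\le1$, it is within $2(C\xi)^D$ in $L^2$ of the part of $f$ with $m\le D$. The total error is at most $(4\xi)^{D/2}+2(C\xi)^D\le n^{-D/4}$. ∎

*Proof of Theorem 3.* Let $D=\lceil12+4\log(2+B)/\log n\rceil$. If $D>\log n$, the claim follows from the bound $Ck_n$ in Theorem 2.

Otherwise, Lemma 3 gives logits $\tilde f_i$ of order $2D$ with $\|f_i-\tilde f_i\|_2\le n^{-3}$. Put $\tilde p_i=\psi(\tilde f_i)$. We have $|\partial\Gamma/\partial p_i|\le1+\sum_jg_{ji}$, and this bound has $L^2$ norm at most $2n$. Since $\psi$ is $n$-Lipschitz,
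$$\mathbb E|\Gamma(p)-\Gamma(\tilde p)|\le2.$$
The proof of Theorem 2 gives $\mathbb E\Gamma(\tilde p)\le C(\sqrt{k_n}+2D)$, which proves the first claim.

Finally, $\|\mathcal K(x,\cdot)\|_{\mathcal H}\le1$, so $t$ steps give $\mathbb E\max_i\|f_i\|_{\mathcal H}\le t\,n^{O(1)}$. The same holds for the average of the iterates. Condition on the training run, apply the first claim, and use the concavity of the logarithm. ∎

**Proposition 1.** (The square root is attained) *Some policy of order one has $\mathbb ER\ge c\sqrt{k_n}$. If $\phi(h)=|h|^2-1$ and $\kappa_0,\kappa_1\ge1/n$, the same holds for a sigmoid MLP with $\max_i\|f_i\|_{\mathcal H}\le n^3$.*

*Proof.* Let $k=\lfloor\sqrt{k_n}/2\rfloor$, and form $m=\lfloor n/k\rfloor$ disjoint groups of $k$ users. For a group, let $Z$ be the sum of its $k(k-1)$ internal gains, and let $G$ be the distribution function of $Z$. Choose $\tau$ with $G(\tau)=1/m$. Requiring every internal gain to be at most $1/k$ shows that $G(k)\ge(2k)^{-k^2}\ge n^{-1/4}$. Hence $\tau\le k$.

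Activate a group when $Z<\tau$. With probability at least $1/e$, exactly one group is active. Its average interference is at most one, so convexity gives $R\ge k\log(1+1/(1+\sigma^2))$.

For the MLP, give the members of each group the logit
$$f_i=n\Big(\tau-k(k-1)-\sqrt N\sum_{e\text{ in the group}}\bar x_e\Big),$$
and give the leftover users the logit $-n$. These functions have $\mathcal H$-norm at most $n^3$. With probability $1-o(1)$ we have $|\zeta|\le n^{-0.9}$ and $\max_eg_e\le3\log n$. Then $f_i/n$ is within $n^{-1/2}$ of $\tau-Z$ in every group.

The Gamma density gives $G(u)\le u^{k(k-1)}$ and $G(\alpha u)\le\alpha^{k^2}G(u)$ for $\alpha\ge1$. So $\tau\ge n^{-o(1)}$ and $G(\tau\pm2n^{-1/2})=(1+o(1))/m$. With probability $1-o(1)$, therefore, no $Z$ lies within $2n^{-1/2}$ of $\tau$. Every sigmoid output is then within $e^{-\sqrt n}$ of the threshold decision, and the rate changes by $o(1)$. ∎

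Lemma 2 also applies when the hidden features are learned.

**Theorem 4.** (Two-layer MLPs outside the NTK regime) *Let $p_i$ be the sigmoid of*
$$f_i(x)=v_{i0}+\sum_jv_{ij}\operatorname{ReLU}(\langle w_j,x\rangle+w_{j0}),$$
*where the width is arbitrary and $\sum_j|v_{ij}|\,\|w_j\|\le B$ for all $i$. Then*
$$\mathbb ER\le C\Big(\sqrt{k_n}+\frac{\log(2+B)}{\log\log n}\Big).$$
*In particular, a fixed fraction of the optimum requires $B\ge n^{\Omega(1)}$ under any training method.*

*Proof.* We use Maurey's sampling argument, as in [20]. Subtract $\operatorname{ReLU}(w_{j0})$ from unit $j$ and absorb the difference into $v_{i0}$. The unit then has modulus at most $|\langle w_j,x\rangle|$.

For each $i$, sample $m=\lceil C(2+B)^2\log^6n\rceil$ units independently, with probabilities proportional to $|v_{ij}|\,\|w_j\|$. Let $\tilde f_i$ be the resulting unbiased estimate of $f_i$. Apply (T3) to the sample and to $\langle w_j,x\rangle$, with $q=\lceil4\log n\rceil$. This gives
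$$\|f_i-\tilde f_i\|_q\le CBq^2\log n/\sqrt m\le1/e.$$
Outside an event of probability $n^{-3}$, every logit changes by at most one. Each power then changes by a factor of at most $e$, and $\Gamma$ by a factor of at most $e^2$. The exceptional event is negligible because $\Gamma\le n$.

Now fix the sample and condition as in the proof of Theorem 2. On a probe, each preactivation lies in a fixed space of dimension at most $V=r^2+1$. By (T2), the $m$ units have at most $e^{r^2mV}$ activation patterns on $[r]^r$. Given the pattern, $\tilde f_i-\tau_i$ lies in a space of dimension at most $mV+1$. Each decision thus has complexity at most $r^2(2mV+1)$. Lemma 2 and (10) finish the proof. ∎

### C. Convergence of GNNs

Let $k=\lfloor k_n/5\rfloor$. We use a GNN with MAX aggregation, as in [2], with $2k$ layers that share their weights. Every node starts in the state $(0,1,0)$. The edge from $j$ to $i$ carries the feature
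$$e_{ji}=\big(\mathbf 1\{j<i\},\ \mathbf 1\{g_{ij}\le1/k\},\ \mathbf 1\{g_{ji}\le1/k\}\big),$$
whose first entry breaks ties. The node states are updated by
$$o_i\leftarrow\mathrm{MLP2}\Big(o_i,\ \operatorname*{MAX}_{j\ne i}\mathrm{MLP1}(o_j,e_{ji})\Big).$$
Messages have two coordinates. Both small networks have one hidden layer of 64 units. Their hidden and output units use $\operatorname{clip}(u)=\min(1,\max(0,u))$.

Draw the weights and biases $\omega$ from the standard Gaussian law. Let $v_\omega\in[0,1]^n$ collect the first coordinates of the final states, and put $\Psi_\omega=v_\omega/\max(1,\|v_\omega\|)$. The infinitely wide GNN combines independent copies through a linear read-out:
$$f=\mathbb E_\omega[\alpha(\omega)\Psi_\omega],\qquad p_i=\operatorname{clip}(3f_i-1).$$
We start from $\alpha=0$, so the tangent model trains only $\alpha\in L^2$. Other constructions of GNNs that learn to execute algorithms in the kernel regime appear in [21].

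Two users are *compatible* if both gains between them are at most $1/k$. The label $y\in\{0,1\}^n$ is the greedy schedule [22]. It scans the users in order and accepts each one that is compatible with all those already accepted, until it has $k$ users.

**Theorem 5.** (GNNs converge in sublogarithmic time) *Train this GNN on the loss $\frac12\|f-y\|^2$, with step size one and one fresh sample per step. After $t\ge Ck_n$ steps, the averaged iterate has $\mathbb ER\ge ck_n$.*

*Proof.* Two users are compatible with probability at least $(2k)^{-2}$. Until the schedule is full, each new user is therefore accepted with conditional probability at least $(2k)^{-2k}\ge n^{-2/5}$. The schedule fails to fill with probability at most $k(1-n^{-2/5})^{\lfloor n/k\rfloor}\le1/n$. In a full schedule every active user has interference at most one, so $R(y)\ge k\log(1+1/(1+\sigma^2))$.

Next we show that the architecture can compute $y$. Read the three state coordinates as *selected*, *candidate* and *phase*. The two aggregated messages report whether there is a candidate with a smaller index, and whether there is an incompatible selected user. In phase 0, the smallest candidate becomes selected. In phase 1, selected users and users incompatible with them stop being candidates. The phase flips at each layer, and after $2k$ layers the selected set is $y$.

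These updates are Boolean functions of at most six bits. With one hidden unit per input pattern, they can be realized with all preactivations strictly outside $[0,1]$ on Boolean inputs. They are then realized exactly on an open set $\Omega$ of weights. Its Gaussian probability $\pi>0$ does not depend on $n$.

Put $\alpha^*=\sqrt k\,\mathbf 1_\Omega/\pi$, so that $\|\alpha^*\|^2=k/\pi$. Its output is $f^*=\sqrt k\,y/\|y\|$, and $\mathbb E\|f^*-y\|^2\le k/n$.

For each channel, the map $\alpha\mapsto f$ has operator norm at most one. Expanding one gradient step gives the standard inequality [23]
$$\|\alpha_{u+1}-\alpha^*\|^2\le\|\alpha_u-\alpha^*\|^2+\|y-f^*\|^2-\|f_u-f^*\|^2, \tag{11}$$
where the last two terms are evaluated on the current sample. Sum over $0\le u<t$ and use convexity. The averaged iterate $\bar f$ satisfies
$$\mathbb E\|\bar f-y\|^2\le\frac{2k}{\pi t}+\frac{4k}n\le\frac1{36}$$
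once $t\ge Ck_n$. With probability at least $3/4$ we have $\|\bar f-y\|\le1/3$, and then $p=y$ exactly. ∎

The same expansion with $\alpha^*=0$ applies to an MLP trained with this loss and step size. It gives $\max_i\|f_i\|_{\mathcal H}\le\sqrt{tn}$, so Theorem 3 covers that MLP too. The separation thus holds when both networks have the same channel bits, labels, loss, step size and output activation.

### D. Does More Data Close the Gap?

In the NTK regime it does not. Theorem 3 allows exact population gradients, so neither simulated data nor permutation augmentation avoids the bound. Better labels do not help either, since the theorem limits the sum rate itself.

**Source of the gap.** By Lemma 2, a low-order policy can profit only from weak links within a short list that is fixed before the weak links are revealed. There are at most $n$ lists, so choosing one is worth about $\log n$ nats. Making all links among $k$ users weak costs about $k^2\log\log n$ nats, which forces $k=O(\sqrt{k_n})$. Message passing lets each choice depend on the earlier ones, and gains order $\log n$ nats for every scheduled user.

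**Scope.** The results are asymptotic, and the constants, particularly $1/\pi$ in Theorem 5, are large. We do not show that $n^{O(k_n)}$ steps suffice for an MLP. Deep ReLU networks with feature learning are not covered. They can represent the greedy rule, so a lower bound for them would have to use the training dynamics.

## V. Conclusions

For power control with unit direct gains and Rayleigh interference, polynomial-time training in the kernel regime limits an MLP to the square root of the optimal sum rate. A GNN reaches the optimal order in $O(\log n/\log\log n)$ steps, whereas an MLP needs $n^{\Omega(\log n/\log\log n)}$ steps even with unlimited data. It remains to find the exact training exponent, and to decide whether the square-root law holds for all two-layer ReLU networks of polynomial size.
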